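# Gradient sparsification as online total error minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu et al. showed that the hard-threshold sparsifier minimizes the total compression error of a fixed sequence of vectors. They also bounded the convergence of error-feedback SGD in terms of a worst-case error $\kappa^2$. Their optimality result leaves out the feedback of errors, and their convergence theorems do not bound communication.

We address both points with a *random* threshold. With feedback included, its total error and communication are within a factor $O(\log T/\log\log T)$ of the best schedule in hindsight, even when gradients depend on earlier random choices. This factor is optimal, whereas every hard threshold can lose $\Omega(\sqrt T)$. Workers can apply the rule to their *average* error at a polylogarithmic overhead. Consequently, $\kappa^2$ can be replaced by the hindsight optimum, up to the same factor, in the convex and non-convex theorems. With damped feedback and $O(k\log^2 d)$ numbers exchanged per worker and iteration, we obtain the non-convex rate $O(\sigma/\sqrt{nT}+(1+s/k)/T)$ under arbitrary data heterogeneity. Here $s\le d$ is the numerical sparsity of the true gradient. The best general rate for contractive sparsifiers has $d$ in place of $s$.

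## 1 Introduction

Sparsification reduces the traffic of distributed training by sending only a few gradient coordinates at a time. Error-feedback (EF) stores the other coordinates and adds them to the next gradient. The effect on convergence is governed by the *total error*, the sum of the squared norms of these stored vectors.

Sahu, Dutta, Abdelmoniem, Banerjee, Canini and Kalnis [1] proposed to minimize the total error under one budget for all $T$ iterations. They regarded this problem as intractable, because every decision changes the later inputs of the sparsifier. They therefore fixed the inputs, and found that a hard threshold $\lambda$ is then optimal. For compressors with squared error at most $\kappa^2$, their main theorems add a term of order $\gamma^2\kappa^2$ to the bounds for SGD with step-size $\gamma$. For the hard threshold in dimension $d$, $\kappa^2=d\lambda^2$.

This leaves the original question open: *how close can a sparsifier come to the least total error when errors are fed back, and what convergence does this give for a given communication budget?*

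Feedback changes the answer. A coordinate just below the threshold may stay there and be charged in every later iteration. We instead send a coordinate of value $p$ with probability $\min\{1,p^2/\lambda^2\}$. A small but persistent error is then removed once its accumulated cost is about $\lambda^2$.

Our contributions are as follows.

(*i*) **Total error under feedback (§4).** The random threshold is $O(\log T/\log\log T)$-competitive against all sparse update schedules. No online method has a ratio of smaller order, and deterministic memoryless sparsifiers have ratio $\Omega(\sqrt T)$.

(*ii*) **Selection on the average error (§4.3).** A linear sketch applies the rule to the workers' average error at an $O(\log^2 d)$ overhead. Components that cancel across workers then cost nothing.

(*iii*) **Convergence with a communication guarantee (§5).** We replace $\kappa^2$ in the three convergence theorems of [1] by a quantity controlled by the hindsight optimum. We also prove a non-convex rate in which gradient sparsity takes the place of the dimension.

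## 2 Related work

**Absolute compressors.** The analysis of [1] has been extended to arbitrary sampling and variance reduction [2], momentum [3], and step-size-dependent thresholds [4]. These bounds retain the worst-case error and do not bound the number of coordinates sent.

**Error-feedback.** Our descent arguments use the virtual iterates of [5, 1]. For $\delta$-contraction operators, [3, 6] remove heterogeneity assumptions, and [7] gives tight analyses of EF and EF21. Huang et al. [8] obtain the non-convex rate $\tilde O(\sigma/\sqrt{nT}+1/(\delta T))$ and show that it is nearly optimal for worst-case contraction operators. For Top-$k$, $\delta=k/d$.

**Online tracking.** Our sampling probability is Meyerson's facility location rule [9] with squared distances. The ratio $\log T/\log\log T$ also occurs in that problem [10], and [11] studies the rule under adaptive inputs. Facilities remain open, whereas a sparsifier retains only its latest value, so a different analysis is needed here.

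Bienkowski and Schmid [12] track integer-valued signals using arbitrary messages, with ratios logarithmic in the price of an update. Usami [13] allows only resets to the current value. For unsquared error, that work rules out a constant ratio and gives upper bounds in terms of the signal's variation. Our general lower bound adapts the construction of [12, 13]. The new part is the matching upper bound, by a memoryless rule, for adaptive real-valued inputs.

**Sketching.** Our protocol combines CountSketch [14] with precision sampling [15]. Locating coordinates by a sketch and then fetching their exact values follows Ivkin et al. [16], whose guarantee depends on $d/k$. Tang et al. [17] obtain sparsity-dependent rates by assuming that the error-corrected stochastic gradient stays numerically sparse. They observe that this can fail even when the gradient is sparse. We constrain only the true gradient. Damping the stored error appears in [18].

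## 3 Background on error-feedback SGD

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. At iteration $t$, worker $i$ computes a stochastic gradient $g_{i,t}$ of $f_i$ at $x_t$. A bar over a vector denotes its average over workers, and $p|_S$ is $p$ with the entries outside $S$ set to zero.

> **Algorithm 1: EF-SGD with a common support**
>
> Fix $\gamma>0$ and $\beta\in[0,1]$, and set $e_{i,0}=0$. For $t=0,\dots,T-1$:
>
> 1. Set $p_{i,t}=(1-\beta)e_{i,t}+g_{i,t}$.
> 2. Select a common set $S_t\subseteq[d]$.
> 3. Set $x_{t+1}=x_t-\gamma\,\bar p_t|_{S_t}$ and $e_{i,t+1}=p_{i,t}-p_{i,t}|_{S_t}$.

Ordinary EF has $\beta=0$. Our errors are in gradient units, so they correspond to those of [1] divided by $\gamma$. The average error and average support size are
$$\bar\kappa^2=\frac1T\sum_{t<T}\mathbb E\|\bar e_{t+1}\|^2,\qquad \bar k=\frac1T\sum_{t<T}\mathbb E|S_t|.$$
As in [1], communication is counted in transmitted numbers. The workers share a source of randomness.

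### 3.1 Assumptions

Let $\xi_t=\bar g_t-\nabla f(x_t)$, and let $\mathbb E_t$ condition on everything before iteration $t$.

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz and $f^\star=\inf f$ is finite.

**Assumption 2 (Averaged noise).** $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le A\|\nabla f(x_t)\|^2+\nu^2$. In Theorem 3, the weaker bound $2LA(f(x_t)-f^\star)+\nu^2$ suffices.

**Remark 1.** Independent noise of variance at most $\sigma^2$ gives $A=0$ and $\nu^2=\sigma^2/n$, however different the $f_i$ are. In the notation of [1], its non-convex setting gives $A=M(C+1)/n$ and $\nu^2=(M\zeta^2+\sigma^2)/n$. Its convex setting gives the weaker bound with $A=2M/n$ and $\nu^2=(\sigma^2+2MD)/n$.

**Assumption 3 ($(s,H)$-sparsity).** $\|\nabla f(x_t)\|_1^2\le s\|\nabla f(x_t)\|^2+H^2$ for all $t$.

**Remark 2.** Assumption 3 always holds with $(s,H)=(d,0)$. For logistic loss with features of $\ell_1$-norm at most $H$, it holds with $s=0$. It allows dense noise, dense local gradients, and a support that changes over time.

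## 4 An online perspective on sparsification

### 4.1 A communication complexity model with feedback

Let $\beta=0$. If the sparse vectors $\Delta_0,\dots,\Delta_t$ have been applied, the error is $\sum_{r\le t}(\bar g_r-\Delta_r)$. Charging $\lambda^2$ per updated coordinate gives
$$\mathrm{OPT}_\lambda=\min_{\Delta_0,\dots,\Delta_{T-1}\in\mathbb R^d}\ \sum_{t<T}\Big\|\sum_{r\le t}(\bar g_r-\Delta_r)\Big\|^2+\lambda^2\sum_{t<T}\|\Delta_t\|_0. \tag{1}$$
We call the objective in (1) the *cost* of a schedule. It is the penalized form of the problem posed in [1, §4.2], with a stronger competitor: the minimizer knows the future and may send any values. It is evaluated on the gradients of the actual run, which need not be the gradients another method would have generated.

### 4.2 A random threshold has the optimal competitive ratio

The *random-threshold sparsifier* selects coordinate $j$ of $p$ when $|p[j]|\ge\lambda\sqrt{U_j}$. The $U_j$ are fresh independent uniform variables on $(0,1]$. We use only the following property.

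**Definition (Balanced selection).** Let $p=\bar p_t[j]$, and let $\pi$ be the probability that $j\in S_t$, given the past and the current gradients. The selection is *$\lambda$-balanced* if, for all $t$ and $j$,
$$\lambda^2\pi\le p^2\qquad\text{and}\qquad(1-\pi)p^2\le2\lambda^2\pi. \tag{2}$$

The random threshold has $\pi=\min\{1,p^2/\lambda^2\}$, so it is balanced. Summing the second inequality in (2) gives
$$\bar\kappa^2\le2\lambda^2\bar k. \tag{3}$$
Put $\ell=1+\ln T$ and $\rho_T=\ell/\ln(1+\ell)$, so that $\rho_T=\Theta(\log T/\log\log T)$.

**Theorem 1 (Total error).** *Let $\beta=0$ and let the selection be $\lambda$-balanced. Allow each $\bar g_t$ to depend arbitrarily on the past, including $S_0,\dots,S_{t-1}$. Then*
$$T(\bar\kappa^2+\lambda^2\bar k)\le O(\rho_T)\,\mathbb E[\mathrm{OPT}_\lambda].$$

For example, suppose some schedule has total error at most $E$ using at most $K$ updates, and $\lambda^2=E/K$. Then the expected total error is $O(\rho_TE)$ and the expected number of updates is $O(\rho_TK)$.

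**Theorem 2 (Lower bounds).** *Let $d=1$ and let $T$ be sufficiently large.*

*(a) For every randomized online method, with any memory and any message values, there is a fixed gradient sequence with $\mathrm{OPT}_\lambda\le3\lambda^2$ on which its expected cost is $\Omega(\rho_T)\lambda^2$.*

*(b) For every deterministic sparsifier $p\mapsto\mathcal C(p)\in\{0,p\}$ used with EF, there is a sequence with $\mathrm{OPT}_\lambda\le2\lambda^2$ on which its cost is at least $(\sqrt T-1)\lambda^2$. One sequence works for all hard thresholds.*

### 4.3 Balanced selection is possible without forming the average

No worker knows $\bar p_t$. The following protocol selects from it by averaging only linear measurements. We omit the index $t$.

> **Algorithm 2: Distributed random threshold**
>
> All random variables are fresh, independent and shared. Let $R=2\lceil\log_2(4d)\rceil$.
>
> 1. Draw $U_1,\dots,U_d$ and set $z_i[j]=p_i[j]/(\lambda\sqrt{U_j})$.
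> 2. For $w=1,2,4,\dots$:
>    - For $r\in[R]$ and $j\in[d]$, draw $h_r(j)\in[w]$ and $\chi_r(j)\in[-1,1]$ uniformly.
>    - By averaging over workers, obtain the $Rw$ numbers $Y_r[b]=\sum_{j:h_r(j)=b}\chi_r(j)\bar z[j]$.
>    - Row $r$ *votes* for $j$ if $|Y_r[h_r(j)]|\ge1/16$. Let $K$ be the set of coordinates with at least $R/2$ votes. If $|K|\le w$, leave the loop.
> 3. Average the vectors $p_i|_K$ and return $S=\{j\in K:|\bar p[j]|\ge\lambda\sqrt{U_j}\}$.

**Lemma 1.** *For every input, Algorithm 2 is $\lambda$-balanced and uses $O(\log 2d)$ rounds. In expectation, each worker sends and receives $O\big((1+\mathbb E|S|)\log^2(2d)\big)$ numbers.*

## 5 Balanced sparsifiers and their convergence

We first bound the support size explicitly. Define
$$\nu_j^2=\frac1T\sum_{t<T}\mathbb E\,\xi_t[j]^2,\qquad v_j=\frac1T\sum_{t<T}\mathbb E\big|\nabla f(x_t)[j]\big|.$$

**Lemma 2 (Communication bound).** *Under Assumptions 1 and 2, every $\lambda$-balanced selection satisfies*
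$$\bar k\le\sum_j\Big[\frac{\nu_j}\lambda+\Big(\frac{v_j}\lambda\Big)^{2/3}\Big].$$
*If $\beta>0$, it also satisfies*
$$\lambda^2\bar k\le\frac1\beta\sum_j\nu_j^2+\frac{2\lambda}{\sqrt\beta}\sum_jv_j. \tag{4}$$

For $\beta=0$, combining (3), Theorem 1 and Lemma 2 bounds the error and the communication together:
$$\bar\kappa^2\le2\lambda^2\bar k\le\min\Big\{2d\lambda^2,\ \ O(\rho_T)\frac{\mathbb E[\mathrm{OPT}_\lambda]}T,\ \ 2\lambda\sum_j\nu_j+2\lambda^{4/3}\sum_jv_j^{2/3}\Big\}. \tag{5}$$
The first entry recovers the hard-threshold constant up to a factor of two. The second competes with every compressor run on the same averaged gradients. The third is independent of $d$ when $\nu_j$ and $v_j^{2/3}$ are summable.

### 5.1 Convex convergence

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $f$ be $\mu$-strongly convex, $\mu\ge0$, with a minimizer $x^\star$. Run Algorithm 1 with a $\lambda$-balanced selection, $\beta=0$ and $\gamma\le\frac1{4L(1+A)}$. Put $a=\mu\gamma/2$ and $R_0=\|x_0-x^\star\|^2$. Let $\hat x$ be the average of $x_0,\dots,x_{T-1}$ with weights proportional to $(1-a)^{-(t+1)}$. Then*
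$$\mathbb Ef(\hat x)-f^\star\le(1+aT)\Big(\frac{2R_0}{\gamma T}e^{-aT}+6L\gamma^2\bar\kappa^2\Big)+2\gamma\nu^2,$$
*where $\bar\kappa^2$ satisfies (5).*

**Remark 3.** For $\mu=0$, this is the fixed-step bound in [1] with $\bar\kappa^2$ in place of $\kappa^2$. For $\mu,\nu>0$, take $\gamma=\min\{\frac1{4L(1+A)},\frac2{\mu T}\ln(e+\mu^2R_0T/\nu^2)\}$. The bound becomes
$$\tilde O\Big(L(1+A)R_0\,e^{-\mu T/(8L(1+A))}+\frac{\nu^2}{\mu T}+\frac{L\bar\kappa^2}{\mu^2T^2}\Big),$$
which is the strongly convex rate of [1] with the same replacement.

### 5.2 Non-convex convergence

Let $F_0>0$ be an upper bound on $f(x_0)-f^\star$, and put $G=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. With a $\lambda$-balanced selection, $\beta=0$ and $\gamma\le\frac1{2L(1+A)}$, Algorithm 1 satisfies*
$$G\le\frac{4F_0}{\gamma T}+2\gamma L\nu^2+2\gamma^2L^2\bar\kappa^2,$$
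*where $\bar\kappa^2$ satisfies (5).*

Damping removes the dependence on how the noise is spread over the coordinates.

**Theorem 5 (Convergence under a communication budget).** *Let Assumptions 1–3 hold and let $k\ge1$. Run Algorithms 1 and 2 with*
$$\gamma\le\frac1{44L(1+A+s/k)},\qquad\beta=\gamma L,\qquad\lambda^2=\frac{\epsilon}{k\beta^2},\quad\text{where}\quad\epsilon=\frac{F_0}{\gamma T}+\gamma L\Big(\nu^2+\frac{H^2}k\Big).$$
*Then $G\le88\epsilon$ and $\bar k\le4k$. In expectation, each worker sends and receives $O(Tk\log^2(2d))$ numbers in total. The admissible step-size that minimizes $\epsilon$ gives*
$$G=O\bigg(\sqrt{\frac{LF_0(\nu^2+H^2/k)}T}+\Big(1+A+\frac sk\Big)\frac{LF_0}T\bigg).$$

**Remark 4.** Take $A=H=0$ and $\nu^2=\sigma^2/n$. The term $d/(kT)$ of [8] is then replaced by $s/(kT)$, at a polylogarithmic cost in traffic. For $s=d$ we only match that rate up to logarithms. For $k\ge s$ we recover both terms of the rate of uncompressed SGD. The lower bound of [8] concerns a worst-case compressor and does not restrict our protocol.

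**Remark 5.** Theorem 5 has no analogue for EF-SGD with local hard-threshold or Top-$k$ sparsifiers. Take two workers with exact gradients, $x_0[1]=1$, and
$$f_{1,2}(x)=\tfrac12x[1]^2\pm2T\sum_{j\ge2}x[j].$$
A threshold of at most $2T$ sends at least $d-1$ coordinates per iteration. A larger threshold never sends the first coordinate, whose accumulated value is at most $T$. Neither does Top-$k$ with $k<d$. In these last two cases $G=1$ for every step-size. Theorem 5 applies with $s=k=1$ and gives $G=O(1/T)$ using $O(\log^2 d)$ numbers per iteration.

## 6 Conclusion

With errors fed back, total error minimization has competitive ratio $\Theta(\log T/\log\log T)$, and a random threshold attains it. Applying this rule to the average error gives convergence bounds that also control communication. Our results are theoretical: Algorithm 2 uses several rounds per iteration, and we have neither optimized its constants nor tested it. A convex counterpart of Theorem 5 and an accelerated variant are left open.

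## Appendix A. Notations

The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts non-zero entries. Constants in $O(\cdot)$ and $\Omega(\cdot)$ in the formal statements are universal. The $\sigma$-field $\mathcal G_t$ contains the past and the gradients of iteration $t$, but not the randomness used to select $S_t$. For a fixed coordinate $j$, we write $I_t=\mathbf 1\{j\in S_t\}$ and $\pi_t=\mathbb E[I_t\mid\mathcal G_t]$. Under Assumptions 1 and 2, induction on $t$ shows that the iterates, averaged gradients and averaged errors have finite second moments.

## Appendix B. Communication complexity analysis

### B.1 Proof of Theorem 1

Both sides of the claim are sums over coordinates. We therefore fix one coordinate and rescale so that $\lambda=1$. By (2), it suffices to prove $\mathbb E\sum_tI_t\le O(\rho_T)\,\mathbb E[\mathrm{OPT}]$.

Let $c_t=\sum_{r\le t}\bar g_r$, and let $y_t$ be the sum of the values sent through time $t$, with $y_{-1}=0$. Then $y_t=c_t$ if $I_t=1$, and $y_t=y_{t-1}$ otherwise. By (2),
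$$\pi_t\le\min\{1,(c_t-y_{t-1})^2\}.$$
In these variables, $\mathrm{OPT}$ is the minimum of $\sum_t(c_t-u_t)^2+\#\{t:u_t\ne u_{t-1}\}$ over sequences with $u_{-1}=0$.

**Step 1: the first transmission.** Let $\tau$ be the first time with $I_t=1$, or $\infty$ if there is none. Put $Q_t=\sum_{r\le t}c_r^2$. A schedule either sends something or pays $Q_{T-1}$, so $\mathrm{OPT}\ge\min\{1,Q_{T-1}\}$. Since $\pi_t\le c_t^2$ on $\{\tau\ge t\}$,
$$\Pr(\tau<\infty)\le\Pr(Q_{T-1}>1)+\mathbb E\sum_tc_t^2\,\mathbf 1\{Q_t\le1\}\le2\,\mathbb E[\mathrm{OPT}]. \tag{6}$$

**Step 2: epochs.** The *spread* of a time interval is $\min_u\sum(c_t-u)^2$, with the sum taken over that interval. Partition the times after $\tau$ greedily into epochs: a new epoch starts at $t$ if adding $t$ to the current one would make its spread exceed $1$. Let $J$ be the number of epochs.

If $t<t'$ are consecutive starting times, then $[t,t']$ has spread greater than $1$. An optimal sequence $u$ therefore changes during $(t,t']$ or has error greater than $1$ on $[t,t']$. The half-open intervals are disjoint, and the closed intervals cover each time at most twice. Thus $J\le\mathbf 1\{\tau<\infty\}+2\,\mathrm{OPT}$, and (6) gives
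$$\mathbb EJ\le4\,\mathbb E[\mathrm{OPT}]. \tag{7}$$

For $t>\tau$, let $N_t$ be the position of $t$ in its epoch. Let $m_t$ be the mean of $c$ over that epoch up to time $t$. The event $\{t>\tau\}$ and both quantities are $\mathcal G_t$-measurable.

Let $D_t$ be the increase in spread at time $t$, with $D_t=0$ when $N_t=1$. For $N_t\ge2$, the update formula for a sample variance gives $D_t=\frac{N_t-1}{N_t}(c_t-m_{t-1})^2$. Hence
$$\sum_{\text{epoch}}D_t\le1,\qquad(c_t-m_t)^2\le D_t,\qquad|m_t-m_{t-1}|^2=\frac{D_t}{N_t(N_t-1)}\quad(N_t\ge2). \tag{8}$$

**Step 3: a logarithmic potential.** Set $B=1+\ell^{1/3}$ and $h=\ell/\ln B$. Both $h$ and $(B+1)^2$ are $O(\rho_T)$. For $t>\tau$, define
$$\eta_t=(\ell N_t)^{-1/2},\qquad r_t(y)=\eta_t+\min\{1,|y-m_t|\},\qquad X_t=\log_B\frac{r_t(y_t)}{r_t(y_{t-1})}.$$
All values of the functions $r_t$ lie in $[(\ell T)^{-1/2},2]$, and $\ln(2\sqrt{\ell T})\le\ell$. The base-$B$ logarithm of a ratio of two such values is therefore at most $h$.

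Write $r=r_t(y_{t-1})$ and $r'=r_t(c_t)$. The triangle inequality gives $\pi_t\le(r+r')^2$, and
$$\mathbb E[I_t+X_t\mid\mathcal G_t]=\pi_t\big(1+\log_B(r'/r)\big).$$
There are three cases.

- If $r\ge Br'$, the right side is at most $0$.
- If $r'\le r<Br'$, it is at most $(B+1)^2r'^2$.
- If $r<r'$, it is at most $4(1+h)r'^2$.

With $C_0=(B+1)^2+4(1+h)$, we conclude that
$$\mathbb E\sum_{t>\tau}I_t\le\mathbb E\sum_{t>\tau}\big(C_0\,r_t(c_t)^2-X_t\big). \tag{9}$$

**Step 4: a pathwise bound for each epoch.** By (8) and $\sum_{N\le T}1/N\le\ell$,
$$\sum_{\text{epoch}}r_t(c_t)^2\le2\sum_{\text{epoch}}(\eta_t^2+D_t)\le4.$$
For $N_t\ge2$ we have $\eta_t\le\eta_{t-1}$, so $r_t(y)\le r_{t-1}(y)+|m_t-m_{t-1}|$ for every $y$. Consequently,
$$\ln\frac{r_t(y)}{r_{t-1}(y)}\le\frac{|m_t-m_{t-1}|}{\eta_{t-1}}=\sqrt{\frac{\ell D_t}{N_t}}.$$
By Cauchy–Schwarz, the right side sums to at most $\ell$ over an epoch. For an epoch $[t_0,t_1]$, this gives
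$$-\sum_{t=t_0}^{t_1}X_t=\log_B\frac{r_{t_0}(y_{t_0-1})}{r_{t_1}(y_{t_1})}+\sum_{t=t_0+1}^{t_1}\log_B\frac{r_t(y_{t-1})}{r_{t-1}(y_{t-1})}\le2h.$$
The right side of (9) is thus at most $(4C_0+2h)\,\mathbb EJ$. Applying (7), and adding the first transmission by (6), proves the theorem. ∎

### B.2 Proof of Theorem 2

Rescale so that $\lambda=1$. We specify the gradients through their partial sums $c_t$.

**(a)** We use the nested construction of [12] and the initial list of candidates from [13]. Let $m\ge2$ be the largest integer with $3(m+1)^{4m}\le T$, so that $m=\Omega(\rho_T)$. For independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$, put
$$a_i=(m+1)^{-m-i},\qquad u_i=\sum_{l\le i}\varepsilon_la_l.$$
The sequence $c$ first lists all $2^m$ possible values of $u_m$ in a fixed order. In phase $i=1,\dots,m$, it equals $u_i$ for $a_i^{-2}$ steps. This takes at most $3(m+1)^{4m}$ steps, and afterwards $c_t=u_m$.

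An offline schedule sends $u_m$ once, when it appears in the list. Its error on the list is at most $2^m(4a_1)^2\le1$. Since $|u_m-u_i|\le a_i/m$, its error in each phase is at most $1/m^2$. Thus $\mathrm{OPT}\le3$.

Let $y$ be the sum of the values sent by the online method before phase $i$. The sign $\varepsilon_i$ is independent of $(y,u_{i-1})$, so $|u_i-y|\ge a_i$ with probability at least $1/2$. On this event, the method either transmits during the phase or incurs error at least $1$. Its expected cost is therefore at least $m/2$. By averaging, the same holds for some fixed choice of signs.

**(b)** Let $N=\lfloor\sqrt T\rfloor$ and $a=N^{-1/2}$. Let $c$ consist of $N$ copies of the pair $(a,0)$, followed by the constant $a$. Sending $a$ at time $0$ costs $1+Na^2=2$.

If $\mathcal C(a)=0$, the sparsifier never transmits and pays $(T-N)/N\ge\sqrt T-1$. If $\mathcal C(-a)=0$, the same holds on $-c$. Otherwise it transmits $2N+1\ge\sqrt T$ times on $c$. A hard threshold treats $a$ and $-a$ alike, so $c$ works for all thresholds. ∎

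### B.3 Proof of Lemma 1

Condition on $U$ and write $z=\bar z$. The loop stops at the latest when $w\ge d$, so it has at most $\lceil\log_2d\rceil+1\le d$ levels. We may regard the randomness of all these levels as drawn in advance. Note that $R\ge4$ and $2^{-R}\le1/(16d^2)$.

**Balance.** Suppose $|z[j]|\ge1$. Given all variables of row $r$ except $\chi_r(j)$, the value $Y_r[h_r(j)]$ is uniform on an interval of length $2|z[j]|$. The row therefore fails to vote for $j$ with probability at most $1/(16|z[j]|)$. The rows are independent, so a given level misses $j$ with probability at most
$$2^R(16|z[j]|)^{-R/2}\le2^{-R}z[j]^{-2}.$$
A union bound over levels gives $\Pr(j\notin S\mid U)\le1/(16z[j]^2)$. If instead $|z[j]|<1$, step 3 excludes $j$.

Let $p=\bar p[j]$, $\pi=\Pr(j\in S)$ and $q_j=\min\{1,p^2/\lambda^2\}=\Pr(|z[j]|\ge1)$. We have shown that
$$\tfrac{15}{16}q_j\le\pi\le q_j. \tag{10}$$
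This proves the first inequality of (2), and also the second when $|p|\le\lambda$. When $|p|>\lambda$, we have $|z[j]|\ge|p|/\lambda$ for every $U$, so $(1-\pi)p^2\le\lambda^2/16\le2\lambda^2\pi$.

**Traffic.** Condition on $U$ again, put $Z=\sum_j\min\{1,z[j]^2\}$, and consider a level with $w\ge2^{14}Z$. Call $j$ *light* if $|z[j]|\le1/32$. At most $2^{10}Z\le w$ coordinates are not light.

A vote for a light $j$ requires one of two events. Either $j$ shares its bucket with a coordinate of magnitude above $1$, or the other coordinates of magnitude at most $1$ contribute at least $1/32$ in absolute value. By a union bound and Chebyshev's inequality, the probability of a vote is at most
$$\frac{\#\{l:|z[l]|>1\}}w+\frac{2^{10}}w\sum_{l:\,|z[l]|\le1}z[l]^2\le\frac{2^{10}Z}w\le\frac1{16}.$$
A light coordinate thus enters $K$ with probability at most $2^R16^{-R/2}=2^{-R}$. With probability at least $15/16$, none enters and the loop stops.

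Let $w_0\le1+2^{15}Z$ be the least power of two that is at least $\max\{1,2^{14}Z\}$. The levels are independent, so the final width $w^*$ satisfies
$$\mathbb E[w^*\mid U]\le w_0\sum_{i\ge0}2^i16^{-i}=\tfrac87w_0.$$
Each worker sends at most $(2R+1)w^*$ numbers and receives as many. No indices are sent, because all workers compute the same $K$.

Finally, $\mathbb E\min\{1,z[j]^2\}=q_j+q_j\ln(1/q_j)$, with the value $0$ at $q_j=0$. Since $q\ln(1/q)\le q\ln d+1/d$, inequality (10) gives $\mathbb EZ\le1+\frac{16}{15}\ln(ed)\,\mathbb E|S|$. The traffic bound follows. ∎

## Appendix C. Convergence analysis

### C.1 Technical results

**Proof of Lemma 2.** Fix $j$ and let $\alpha_t=(1-\beta)(1-I_t)$. Split $\bar p_t[j]=a_t+b_t$ into a noise part and a gradient part:
$$a_t=\alpha_{t-1}a_{t-1}+\xi_t[j],\qquad b_t=\alpha_{t-1}b_{t-1}+\nabla f(x_t)[j],$$
where the terms with index $-1$ are zero. Put $\theta_t=1-\mathbb E[\alpha_t\mid\mathcal G_t]$, so that $\max\{\beta,\pi_t\}\le\theta_t\le1$. Since $\mathbb E_t\xi_t=0$ and $\alpha_t^2\le\alpha_t$,
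$$\mathbb Ea_t^2\le\mathbb E[(1-\theta_{t-1})a_{t-1}^2]+\mathbb E\,\xi_t[j]^2,$$
$$\mathbb E|b_t|\le\mathbb E[(1-\theta_{t-1})|b_{t-1}|]+\mathbb E|\nabla f(x_t)[j]|.$$
Write $\langle Y\rangle=\frac1T\sum_{t<T}\mathbb EY_t$. Summing these inequalities gives
$$\langle\theta a^2\rangle\le\nu_j^2,\qquad\langle\theta|b|\rangle\le v_j. \tag{11}$$
By (2), we also have $\lambda\sqrt{\pi_t}\le|a_t|+|b_t|$.

Let $k_j=\langle\pi\rangle$. Jensen's inequality, Cauchy–Schwarz and (11) yield
$$\lambda k_j^{3/2}\le\lambda\langle\pi^{3/2}\rangle\le\langle\pi|a|\rangle+\langle\pi|b|\rangle\le\nu_j\sqrt{k_j}+v_j.$$
If $k_j>(v_j/\lambda)^{2/3}$, dividing by $\lambda\sqrt{k_j}$ gives $k_j\le\nu_j/\lambda+(v_j/\lambda)^{2/3}$. Otherwise this inequality is immediate. Summing over $j$ proves the first claim.

For the second claim, we have
$$\lambda^2\pi_t\le\lambda\sqrt{\pi_t}\,(|a_t|+|b_t|)\le\tfrac12\lambda^2\pi_t+\tfrac12a_t^2+\lambda\sqrt{\pi_t}\,|b_t|.$$
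Since $\theta_t\ge\beta$ and $\theta_t\ge\sqrt{\beta\pi_t}$, it follows that
$$\lambda^2\pi_t\le\frac{\theta_ta_t^2}\beta+\frac{2\lambda\theta_t|b_t|}{\sqrt\beta}.$$
Averaging, applying (11) and summing over $j$ proves (4). ∎

**Virtual iterates.** Following [5, 1], let $\tilde x_t=x_t-\gamma\bar e_t$. Then $\tilde x_0=x_0$, and Algorithm 1 gives
$$\tilde x_{t+1}=x_t-\gamma\bar p_t=\tilde x_t-\gamma(\bar g_t-\beta\bar e_t). \tag{12}$$
Since $\bar e_0=0$, we also have $\sum_{t<T}\mathbb E\|\bar e_t\|^2\le T\bar\kappa^2$.

### C.2 Non-convex convergence analysis

**Lemma 3 (Descent lemma).** *Let $q_t=\nabla f(x_t)-\beta\bar e_t$. Under Assumptions 1 and 2,*
$$\mathbb E_tf(\tilde x_{t+1})\le f(\tilde x_t)-\frac\gamma2\|\nabla f(\tilde x_t)\|^2-\frac\gamma2(1-\gamma L)\|q_t\|^2+\frac\gamma2(\gamma L+\beta)^2\|\bar e_t\|^2+\frac{\gamma^2L}2\mathbb E_t\|\xi_t\|^2.$$

*Proof.* By (12) and smoothness, the left side is at most
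$$f(\tilde x_t)-\gamma\langle\nabla f(\tilde x_t),q_t\rangle+\frac{\gamma^2L}2\big(\|q_t\|^2+\mathbb E_t\|\xi_t\|^2\big).$$
Apply the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and the bound $\|\nabla f(\tilde x_t)-q_t\|\le(\gamma L+\beta)\|\bar e_t\|$. ∎

**Proof of Theorem 4.** Here $q_t=\nabla f(x_t)$. In Lemma 3, discard the term $-\frac\gamma2\|\nabla f(\tilde x_t)\|^2$ and use Assumption 2 with $\gamma L(1+A)\le\frac12$. This gives
$$\mathbb E_tf(\tilde x_{t+1})\le f(\tilde x_t)-\frac\gamma4\|\nabla f(x_t)\|^2+\frac{\gamma^3L^2}2\|\bar e_t\|^2+\frac{\gamma^2L\nu^2}2.$$
Take expectations, sum over $t$, and multiply by $4/(\gamma T)$. ∎

**Proof of Theorem 5.** The selection is balanced by Lemma 1. Since $\beta=\gamma L$,
$$\|\nabla f(\tilde x_t)\|^2\ge\tfrac12\|\nabla f(x_t)\|^2-\beta^2\|\bar e_t\|^2.$$
Insert this in Lemma 3, discard the non-positive term containing $\|q_t\|^2$, and sum over $t$ to obtain
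$$G\le\frac{4F_0}{\gamma T}+2\beta(AG+\nu^2)+10\beta^2\bar\kappa^2.$$
Put $X=\beta^2\lambda^2\bar k$. The step-size condition gives $\beta(A+s/k)\le1/44$, so by (3),
$$G\le4\epsilon+\frac G{22}+20X. \tag{13}$$
Assumption 2 gives $\sum_j\nu_j^2\le AG+\nu^2$. Assumption 3 and Jensen's inequality give $\sum_jv_j\le\sqrt{sG+H^2}$. By (4) and Young's inequality,
$$\begin{aligned}X&\le\beta(AG+\nu^2)+2\beta^{3/2}\lambda\sqrt{sG+H^2}\\&\le k\beta^2\lambda^2+\beta\Big(\nu^2+\frac{H^2}k\Big)+\beta\Big(A+\frac sk\Big)G\\&\le2\epsilon+\frac G{44}.\end{aligned}$$
Substituting in (13) gives $G\le44\epsilon+G/2$, so $G\le88\epsilon$. It follows that $X\le4\epsilon$, which is the same as $\bar k\le4k$. Lemma 1 now bounds the traffic.

For the final rate, take
$$\gamma=\min\bigg\{\frac1{44L(1+A+s/k)},\ \sqrt{\frac{F_0}{LT(\nu^2+H^2/k)}}\bigg\},$$
where the second entry is $\infty$ if its denominator vanishes. ∎

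### C.3 Convex convergence analysis

**Proof of Theorem 3.** The one-step estimate is the one used in [5, 1], with the average error retained. Let $\delta_t=f(x_t)-f^\star$. By (12),
$$\mathbb E_t\|\tilde x_{t+1}-x^\star\|^2=\|\tilde x_t-x^\star\|^2+\gamma\Big(-2\langle\nabla f(x_t),x_t-x^\star\rangle+2\gamma\langle\nabla f(x_t),\bar e_t\rangle+\gamma\,\mathbb E_t\|\bar g_t\|^2\Big).$$
We bound the three terms in parentheses using strong convexity, Young's inequality, $\mu\le L$ and $\|\nabla f(x_t)\|^2\le2L\delta_t$:
$$\begin{aligned}-2\langle\nabla f(x_t),x_t-x^\star\rangle&\le-2\delta_t-\tfrac\mu2\|\tilde x_t-x^\star\|^2+L\gamma^2\|\bar e_t\|^2,\\2\gamma\langle\nabla f(x_t),\bar e_t\rangle&\le\delta_t+2L\gamma^2\|\bar e_t\|^2,\\\gamma\,\mathbb E_t\|\bar g_t\|^2&\le2\gamma L(1+A)\delta_t+\gamma\nu^2\le\tfrac12\delta_t+\gamma\nu^2.\end{aligned}$$
With $R_t=\mathbb E\|\tilde x_t-x^\star\|^2$, these give
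$$\mathbb E\delta_t\le\frac2\gamma\big((1-a)R_t-R_{t+1}\big)+2\gamma\nu^2+6L\gamma^2\,\mathbb E\|\bar e_t\|^2.$$
Multiply by $\omega_t=(1-a)^{-(t+1)}$, sum over $t<T$, and divide by $W=\sum_{t<T}\omega_t$. Since the weights are non-decreasing and $f$ is convex,
$$\mathbb Ef(\hat x)-f^\star\le\frac{2R_0}{\gamma W}+2\gamma\nu^2+6L\gamma^2\,\frac{T\omega_{T-1}}W\,\bar\kappa^2.$$
Finally, $\omega_{T-1}\ge e^{aT}$ and
$$\frac W{\omega_{T-1}}=\sum_{i<T}(1-a)^i\ge\frac T{1+aT}.$$
The last inequality is an equality for $a=0$, and follows from $(1-a)^T\le(1+aT)^{-1}$ for $a>0$. Substituting these two estimates proves the theorem. ∎
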